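\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{booktabs}
\usepackage{enumerate}
\usepackage{bm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\vect}[1]{\bm{#1}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inv}{inv}

\let\leq\leqslant
\let\geq\geqslant
\let\eps\varepsilon

\title[Size versus degree for complete split graphs]{Convexifying the quadratic function of a
  complete split graph: size versus degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

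\begin{document}

\begin{abstract}
  We study linear formulations for the convex hull of the graph of
  $f(\vect x)=\sum_{ij\in E}x_ix_j$ over the unit cube, where $E$ is the edge set of the complete
  split graph whose clique and independent set both have $m$ vertices. Harris and Kalinowski
  described this convex hull using about $m2^m$ inequalities for the Boolean quadric polytope. We
  show that no choice of inequalities valid for that polytope saves more than a factor $O(m^2)$. We
  then allow variables for all products of at most $d$ original variables, and all valid
  inequalities in these variables. The minimum number of inequalities is still $2^{m^{\Omega(1)}}$
  for $2\leq d\leq\frac1{400}\log_2m$, and it is $m^{\Theta(\log m)}$ throughout the range
  $\log_2m+4\leq d\leq m^{1/25}$. For $d=m+1$, $O(m^2)$ inequalities are enough.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
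Solvers for nonconvex optimization problems obtain their bounds by replacing nonlinear terms with
new variables, which are then constrained by linear inequalities. It is natural to ask how many
inequalities are needed to make such a relaxation exact. For a graph $G=(V,E)$ with
$V=[n]=\{1,\dots,n\}$, we consider
\[f(\vect x)=\sum_{ij\in E}x_ix_j\qquad\text{and}\qquad
  X(f)=\conv\{(\vect x,z)\in[0,1]^n\times\reals\,:\,z=f(\vect x)\}.\]
The set $X(f)$ is a polytope whose vertices have $\vect x\in\{0,1\}^n$~\cite{Rikun}. It is the image
of Padberg's \emph{Boolean quadric polytope}~\cite{Padberg}, the convex hull of the binary vectors
$(\vect x,\vect y)$ with $y_{ij}=x_ix_j$ for $i<j$, under the map
$\pi[f](\vect x,\vect y)=(\vect x,y(E))$. Here $y(F)=\sum_{ij\in F}y_{ij}$, and similarly we write
$x(W)=\sum_{i\in W}x_i$. Gupte, Kalinowski, Rigterink and Waterer~\cite{Gupte} proposed to look for
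small relaxations of the Boolean quadric polytope which have the same image. They gave relaxations
of polynomial size for cycles, complete graphs, and complete graphs with one edge removed.

Harris and Kalinowski~\cite{HK} continued this work with even wheels, where $O(n)$ inequalities
suffice, and with \emph{complete split graphs}. Such a graph consists of a clique $V_1$ of size
$n_1$, an independent set $V_2$ of size $n_2$, and all edges between them. Let $E^*(W)$ be the set of
all pairs of vertices in $W$.

\begin{theorem}[{\cite[Theorem 3]{HK}}]\label{thm:HK}
  Let $G$ be a complete split graph, and let $P\subseteq[0,1]^{n(n+1)/2}$ be defined by
  $y_{ij}\leq\min\{x_i,x_j\}$ for all pairs $ij$, by $y_{ij}\geq x_i+x_j-1$ for $i\in V_1$,
  $j\in V_2$, and by the clique inequalities
  \begin{equation}\label{eq:clique}
    y(E^*(V_1\cup S))\geq\alpha x(V_1\cup S)-\binom{\alpha+1}{2}
    \qquad S\subseteq V_2,\ \abs S\leq n_1-1,\ \alpha\in[n_1-1].
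  \end{equation}
  Then $\pi[f](P)=X(f)$.
\end{theorem}

This description has exponential size when $n_1$ and $n_2$ are comparable, and our aim is to
determine how far it can be reduced. One could try to use other valid inequalities, not necessarily
facets. One could also introduce products of more than two variables, as in the
reformulation-linearization technique~\cite{SA} and in linearizations of binary polynomial
programs~\cite{HPW}. The following definition covers both possibilities.

\begin{definition}\label{def:formulation}
  Let $d\geq2$, and consider variables $y_T$ for $T\subseteq V$ with $1\leq\abs T\leq d$, where
  $y_{\{i\}}=x_i$. A \emph{formulation of degree $d$} is a polyhedron $P$ in these variables which
  contains the point $\left(\prod_{i\in T}x_i\right)_T$ for every $\vect x\in\{0,1\}^n$, and satisfies
  $\pi[f](P)=X(f)$. We denote by $N_d(G)$ the minimum number of inequalities describing such a
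  polyhedron.
\end{definition}

The variables are not counted, so $N_d(G)$ is non-increasing in $d$. Every function on $\{0,1\}^n$ is
given by a unique multilinear polynomial, which we can linearize by replacing each monomial with the
variable $y_T$. The admissible inequalities therefore correspond to the non-negative functions of
degree at most $d$. We write $\bar x_i=1-x_i$, and call $x_i$ and $\bar x_i$ \emph{literals}.
Throughout, $\binom t2=t(t-1)/2$, which is non-negative for all $t\in\ints$.

\begin{example}
  The products of two literals give the McCormick inequalities~\cite{McCormick}, and the function
  $\binom{x(V_1\cup S)-\alpha}{2}$ gives~\eqref{eq:clique}. The function
  $\bar x_ix_j\binom{x(V_1)-2\bar x_k-1}{2}$, with $i,j,k\in V_2$, gives an inequality which is
  admissible in degree $4$, although it involves $n_1+3$ of the original variables.
\end{example}

From now on, $G$ is a complete split graph with $m=\min\{n_1,n_2\}\geq2$, and $\log$ denotes the
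logarithm to base $2$. Our first result concerns the setting of~\cite{Gupte,HK}.

\begin{theorem}\label{thm:quadratic}
  $\displaystyle N_2(G)\geq\sum_{L=0}^{n_1-1}\frac1{L+1}\binom{n_2}{L}$.
\end{theorem}

Theorem~\ref{thm:HK} uses $(n_1-1)\sum_{L<n_1}\binom{n_2}L+O(n^2)$ inequalities, so it is optimal up
to a factor $O(n^2)$ for all $n_1,n_2\geq2$. Our second result shows that longer products help.

\begin{theorem}\label{thm:upper}\hfill
  \begin{enumerate}[(i)]
  \item If $d\geq\log m+4$ then $N_d(G)\leq n^{O(\log m)}$.
  \item If $d\geq n_1+1$ then $N_d(G)=O(n^2)$.
  \end{enumerate}
\end{theorem}

Part (ii) is a routine disjunction~\cite{Balas} over the value of $x(V_1)$, which we include for
comparison. Part (i) is based on a randomized binary search. Our main result says that, for
$n_1=n_2$, both logarithms in part (i) are needed. A sufficiently small multiple of $\log m$ as the
degree forces size $2^{m^{\Omega(1)}}$, and raising the degree as far as $m^{1/25}$ does not reduce
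the order of the exponent.

\begin{theorem}\label{thm:lower}
  There are absolute constants $c>0$ and $m_0$ such that, for $m\geq m_0$ and $2\leq d\leq m^{1/25}$,
  \[\log N_d(G)\geq c\,\max\left\{(\log m)^2,\ \frac{m^{1/50}}{16^d}\right\}.\]
\end{theorem}

Table~\ref{tab:summary} collects the consequences for $n_1=n_2$. We have not tried to optimize the
constants.

\begin{table}[htb]
  \centering
  \caption{The minimum number of inequalities for $n_1=n_2=m\to\infty$.}\label{tab:summary}
  \begin{tabular}{ll}
    \toprule
    Degree & $N_d(G)$\\
    \midrule
    $d=2$ & between $(2^m-1)/m$ and $O(m2^m)$\\[.5ex]
    $2\leq d\leq\frac1{400}\log m$ & at least $2^{\Omega(m^{1/100})}$\\[.5ex]
    $\log m+4\leq d\leq m^{1/25}$ & $m^{\Theta(\log m)}$\\[.5ex]
    $d\geq m+1$ & $O(m^2)$\\
    \bottomrule
  \end{tabular}
\end{table}

As far as we know, Theorem~\ref{thm:HK} was the smallest formulation of low degree in the literature
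for these graphs, and no superpolynomial lower bound has been published for them. The minimality
statements in~\cite{Gupte} say that no inequality can be dropped from a particular system. The
results in~\cite{FMPTW,CLRS,KMR} give lower bounds for arbitrary extended formulations, so by
Theorem~\ref{thm:upper}(ii) they cannot give more than $O(n^2)$ here. We do use the strategy of Chan,
Lee, Raghavendra and Steurer~\cite{CLRS}, which is to plant a small instance at random so that each
inequality depends on few of its variables. We also use the partition into blockwise dense
distributions from~\cite{GLMWZ,KMR}. We combine these with derivative bounds for polynomials, and
this is where the degree enters. The second term in Theorem~\ref{thm:lower} comes from a lower bound
for searching an ordered list with polynomials, a topic studied in~\cite{BdW,BV}.

Theorems~\ref{thm:quadratic},~\ref{thm:upper} and~\ref{thm:lower} are proved in
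Sections~\ref{sec:quadratic},~\ref{sec:upper} and~\ref{sec:lower}. Only the upper bounds use
Theorem~\ref{thm:HK}. Section~\ref{sec:conclusion} contains two open problems.

\section{Quadratic formulations: Proof of Theorem~\ref{thm:quadratic}}\label{sec:quadratic}
All three proofs are concerned with one family of non-negative functions. For
$\vect\xi\in\{0,1\}^L$ let $\inv(\vect\xi)=\sum_{i<i'}\xi_i\bar\xi_{i'}$ be the number of inversions,
and for $t\in\ints$ put
\begin{equation}\label{eq:Gamma}
  \Gamma(t,\vect\xi)=\binom{t-\bar\xi([L])}{2}+\inv(\vect\xi)=\binom{t-L}{2}+\sum_{i=1}^L(t-i)\xi_i.
\end{equation}
The second equality follows from $\inv(\vect\xi)=\sum_i(L-i)\xi_i-\binom{\xi([L])}2$, and the first
expression shows that $\Gamma\geq0$.

Write $s=x(V_1)$, so that $f=\binom s2+s\,x(V_2)$ on binary vectors. For a sequence
$\sigma=(\sigma_1,\dots,\sigma_L)$ of distinct vertices in $V_2$, the slack of the inequality
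\begin{equation}\label{eq:hard}
  z\geq Lx(V_1)+\sum_{i=1}^Li\,x_{\sigma_i}-\binom{L+1}2
\end{equation}
at a vertex of $X(f)$ is
\[g_\sigma(s,\vect x)=\binom{s-L}2+s\,x(V_2)-\sum_{i=1}^Li\,x_{\sigma_i}.\]
Whenever $s$ appears as a separate argument, $\vect x$ consists only of the coordinates in $V_2$. We
have $g_\sigma(s,\vect x)\geq\Gamma(s,(x_{\sigma_1},\dots,x_{\sigma_L}))\geq0$, so~\eqref{eq:hard} is
valid for $X(f)$. We identify sets with their incidence vectors, and write
$\sigma(U)=\{\sigma_i\,:\,i\in U\}$ for $U\subseteq[L]$. With $C_r=\{r+1,\dots,L\}$,
\begin{align}
  g_\sigma(s,\sigma(C_r))&=\binom{s-r}2&&\text{for }0\leq r\leq L,\label{eq:chain}\\
  g_\sigma(0,W)&=0&&\text{for }\sigma([L])\subseteq W\subseteq V_2.\label{eq:cube}
\end{align}
The following lemma combines the factorization of slacks~\cite{Yannakakis} with
symmetrization~\cite{MP}.

\begin{lemma}\label{lem:farkas}
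  Let $N=N_d(G)$. There are polynomials $q_1(s,\vect x),\dots,q_N(s,\vect x)$ of total degree at most
  $d$, multilinear in $\vect x$ and non-negative on $\{0,\dots,n_1\}\times[0,1]^{V_2}$, such that for
  every $\sigma$,
  \[g_\sigma=\sum_{k=1}^N\lambda_k(\sigma)q_k\qquad\text{with }\lambda_k(\sigma)\geq0.\]
\end{lemma}
\begin{proof}
  Inequality~\eqref{eq:hard}, with $z=y(E)$, is valid for every formulation. By Farkas' lemma, its
  slack is a non-negative combination of the slacks of the $N$ inequalities and the constant $1$. The
  constant has coefficient zero by~\eqref{eq:cube}. Substitute $y_T=\prod_{i\in T}x_i$, and average
  over all binary vectors on $V_1$ with $s$ ones. This replaces a product of $a$ distinct variables
  from $V_1$ by $\binom sa/\binom{n_1}a$, a polynomial of degree $a\leq n_1$ in $s$. Non-negativity
  extends from $\{0,1\}^{V_2}$ to $[0,1]^{V_2}$ by multilinearity.
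\end{proof}

Now let $d=2$ and $L\leq n_1-1$. The coefficient of $s^2$ in $g_\sigma$ is positive, so we can assign
$\sigma$ to a polynomial $q_k$ which has $\lambda_k(\sigma)>0$ and a positive coefficient of $s^2$.
There are $L!\binom{n_2}L$ sequences of length $L$, and Theorem~\ref{thm:quadratic} is a consequence
of the next lemma.

\begin{lemma}
  All sequences assigned to the same polynomial $q$ have the same length $L$, and there are at most
  $(L+1)!$ of them.
\end{lemma}
\begin{proof}
  Scale $q$ so that $s^2$ has coefficient $1/2$, and let $\beta_{jj'}$ be the coefficient of
  $x_jx_{j'}$. If $\sigma$ is assigned to $q$, then $q$ vanishes at every zero of $g_\sigma$ in
  $\{0,\dots,n_1\}\times\{0,1\}^{V_2}$. By~\eqref{eq:chain} and $L+1\leq n_1$,
  \begin{equation}\label{eq:qchain}
    q(s,\sigma(C_r))=\binom{s-r}2\qquad\text{for }0\leq r\leq L.
  \end{equation}
  The case $r=L$ shows that $q$ determines $L$. By~\eqref{eq:cube}, $\beta_{jj'}=0$ for distinct
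  $j,j'\in V_2\setminus\sigma([L])$.

  Fix such a $\sigma$ and $r\in[L]$, and put $W=\sigma(C_r)$. Let $A$ be the set of $r$-th entries of
  the sequences which are assigned to $q$ and end in $\sigma_{r+1},\dots,\sigma_L$. For distinct
  $j,j'\in A$, \eqref{eq:qchain} gives
  \begin{multline*}
    \beta_{jj'}=q(r-1,W\cup\{j,j'\})-q(r-1,W\cup\{j\})-q(r-1,W\cup\{j'\})+q(r-1,W)\\
    =q(r-1,W\cup\{j,j'\})+1>0.
  \end{multline*}
  Hence at most one element of $A$ lies outside $\sigma([L])$. As $A\cap W=\emptyset$, we obtain
  $\abs A\leq r+1$. Choosing the entries in the order $r=L,\dots,1$ gives at most $(L+1)!$ sequences.
\end{proof}

\section{Smaller formulations: Proof of Theorem~\ref{thm:upper}}\label{sec:upper}
We first observe that the clique inequalities are only needed together with the inversions. For a
sequence $\sigma$ of $L\leq n_1-1$ distinct vertices in $V_2$ and $\alpha\in[n_1-1]$, define a
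function on $\{0,1\}^n$ by
\[\Gamma_{\sigma,\alpha}(\vect x)=\Gamma\bigl(x(V_1)+L-\alpha,\,(x_{\sigma_1},\dots,x_{\sigma_L})\bigr).\]

\begin{lemma}\label{lem:sufficient}
  Let $\mathcal Q$ be a set of non-negative functions on $\{0,1\}^n$ of degree at most $d$ such that
  every $\Gamma_{\sigma,\alpha}$ is a non-negative combination of members of $\mathcal Q$. Then
  $N_d(G)\leq\abs{\mathcal Q}+O(n^2)$.
\end{lemma}
\begin{proof}
  Let $P$ be defined by the McCormick inequalities for all pairs and the linearizations of $q\geq0$,
  $q\in\mathcal Q$. These are admissible, so $X(f)\subseteq\pi[f](P)$. Every point of $P$ satisfies
  the linearization of $\Gamma_{\sigma,\alpha}\geq0$, which for $S=\sigma([L])$ reads
  \[y(E^*(V_1\cup S))-\alpha x(V_1\cup S)+\binom{\alpha+1}2
    +\sum_{i<i'}\left(x_{\sigma_i}-y_{\sigma_i\sigma_{i'}}\right)\geq0.\]
  The variables $y_{jj'}$ with $j,j'\in V_2$ cancel here, and they do not occur in $\pi[f]$, so we may
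  reset them to $\min\{x_j,x_{j'}\}$. If $\sigma$ lists $S$ in non-decreasing order of $x_j$, the last
  sum then vanishes and we obtain~\eqref{eq:clique}. By Theorem~\ref{thm:HK}, the image of the point
  lies in $X(f)$.
\end{proof}

Part (ii) of the theorem follows at once. For a fixed value $k$ of $x(V_1)$, the function
$\Gamma_{\sigma,\alpha}$ is affine and non-negative on $\{0,1\}^{V_2}$ by~\eqref{eq:Gamma}, hence a
non-negative combination of literals. So we can take for $\mathcal Q$ the $2(n_1+1)n_2$ products of a
literal from $V_2$ with the indicator function of $x(V_1)=k$, $0\leq k\leq n_1$. They have degree at
most $n_1+1$.

For part (i), let $h=\lfloor\log m\rfloor+1$, so that $L\leq m<2^h$. The idea is to replace the number
of zeros $\bar\xi([L])$ in~\eqref{eq:Gamma} by an unbiased estimate which reads only $O(h)$ entries,
and to pay for its variance with the inversions. We extend $\vect\xi$ by $\xi_i=0$ for $i\leq0$ and
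$\xi_i=1$ for $i>L$, and construct the estimate in three steps.

\begin{description}
\item[Search] Choose $\rho$ uniformly from $\{-2^h+1,\dots,0\}$, and start with the interval
  $[\rho,\rho+2^{h+1}]$. Replace the current interval by its left half if $\vect\xi$ has a $1$ at the
  midpoint, and by its right half otherwise. The left endpoint always carries a $0$ and the right
  endpoint a $1$. After $h+1$ steps we reach an interval $[r,r+1]$ with $0\leq r\leq L$.
\item[Partition] The \emph{distance} of $i\in[L]$ is $i-r$ if $i>r$, and $r+1-i$ if $i\leq r$. On each
  of these two sides, the positions at distance at most $8$ form singleton classes. For $3\leq l<h$,
  split the distances in $(2^l,2^{l+1}]$ into four intervals of length $2^{l-2}$. On each side this
  gives at most four non-empty classes, which we say have \emph{level} $l$. The result is a partition
  $\mathcal I_r$ of $[L]$ into at most $8h$ classes.
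\item[Sampling] Choose $i_I\in I$ uniformly and independently for $I\in\mathcal I_r$, and put
  $Z_r=\sum_{I\in\mathcal I_r}\abs I\,\bar\xi_{i_I}$.
\end{description}

Let $\chi_{\rho,r}(\vect\xi)$ be $1$ if the search with shift $\rho$ ends in $[r,r+1]$, and $0$
otherwise. The pair $(\rho,r)$ determines all intervals visited. Thus $\chi_{\rho,r}$ is zero or a
product of at most $h+1$ literals, and $\sum_{r=0}^L\chi_{\rho,r}=1$. For every $r$ and $\vect\xi$,
the integer $Z_r$ has mean $\bar\xi([L])$ and variance $\sum_{I\in\mathcal I_r}\xi(I)\bar\xi(I)$.
Therefore
\begin{equation}\label{eq:decomposition}
  \Gamma(t,\vect\xi)=\Exp_\rho\sum_{r=0}^L\chi_{\rho,r}\,\Exp\binom{t-Z_r}2+\Delta(\vect\xi),
\end{equation}
where the inner expectation is over the samples, and
\[\Delta(\vect\xi)=\inv(\vect\xi)
  -\frac12\,\Exp_\rho\sum_{r=0}^L\chi_{\rho,r}\sum_{I\in\mathcal I_r}\xi(I)\bar\xi(I).\]

\begin{lemma}\label{lem:remainder}
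  On $\{0,1\}^L$, the function $\Delta$ is a non-negative combination of products of at most $h+3$
  literals.
\end{lemma}
\begin{proof}
  Write $\phi\preceq\psi$ if $\psi-\phi$ is such a combination. Fix $\rho$ and $r$, put
  $\chi=\chi_{\rho,r}$, and let $I\in\mathcal I_r$. Singletons have $\xi(I)\bar\xi(I)=0$, so assume
  that $I$ has level $l$. Let $[a,b]$ be the interval of length $2^{l-1}$ on the way to $[r,r+1]$.
  Then $a\leq r<b$, $a\equiv b\equiv\rho\pmod{2^{l-1}}$, and $\chi=\chi\bar\xi_a=\chi\xi_b$.

  If $I$ lies to the right of $r$, then every $i\in I$ satisfies $1\leq b<i$ and
  $2^{l-1}<i-b<2^{l+1}$. Using $\xi(I)=\abs I-\bar\xi(I)$ and $\abs I\leq2^{l-2}$, we get
  \[\tfrac12\chi\,\xi(I)\bar\xi(I)\preceq2^{l-3}\chi\,\bar\xi(I)=2^{l-3}\chi\sum_{i\in I}\xi_b\bar\xi_i.\]
  On the other side, every $i\in I$ satisfies $i<a\leq L$ and $2^{l-1}<a-i<2^{l+1}$, and in the same
  way
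  \[\tfrac12\chi\,\xi(I)\bar\xi(I)\preceq2^{l-3}\chi\sum_{i\in I}\xi_i\bar\xi_a.\]
  For $1\leq i<i'\leq L$, define
  \[\omega_\rho(i,i')=\sum_{\substack{3\leq l<h\\2^{l-1}<i'-i<2^{l+1}}}2^{l-3}\,
    \bigl\lvert\{j\in\{i,i'\}\,:\,j\equiv\rho\ (\mathrm{mod}\ 2^{l-1})\}\bigr\rvert.\]
  Summing over the classes, we obtain
  \[\frac12\chi_{\rho,r}\sum_{I\in\mathcal I_r}\xi(I)\bar\xi(I)
    \preceq\chi_{\rho,r}\sum_{i<i'}\omega_\rho(i,i')\xi_i\bar\xi_{i'}.\]
  The weights do not depend on $r$, and $\sum_r\chi_{\rho,r}=1$. Hence
  \[\sum_{i<i'}\bigl(1-\Exp_\rho\,\omega_\rho(i,i')\bigr)\xi_i\bar\xi_{i'}\preceq\Delta.\]
  The sum defining $\omega_\rho(i,i')$ has at most two terms, each with expectation
  $2^{l-3}\cdot2/2^{l-1}=1/2$. So all coefficients on the left are non-negative.
\end{proof}

To complete the proof of Theorem~\ref{thm:upper}, let $\mathcal Q$ consist of the products of at most
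$h+3$ literals, and the functions
\[\chi\cdot\binom{x(V_1)+\gamma_0-\gamma_1\bar x_{j_1}-\dots-\gamma_{8h}\bar x_{j_{8h}}}{2},\]
where $\chi$ is a product of at most $h+1$ literals, $j_1,\dots,j_{8h}\in V_2$, and
$\gamma_0,\dots,\gamma_{8h}\in\{-n,\dots,n\}$. These are $n^{O(h)}$ non-negative functions of degree
at most $h+3\leq\log m+4$. By~\eqref{eq:decomposition} and Lemma~\ref{lem:remainder}, they satisfy the
hypothesis of Lemma~\ref{lem:sufficient}.

\section{Formulations of higher degree: Proof of Theorem~\ref{thm:lower}}\label{sec:lower}
We expand the polynomials $q_k$ from Lemma~\ref{lem:farkas} to second order in $s$. For a suitable
$\sigma$, the terms of order zero and two in each $q_k$ turn out to depend essentially on only
$O(\log N/\log m)$ of the variables $x_{\sigma_1},\dots,x_{\sigma_L}$. For the remaining term we need
only its sign. Two separate arguments then show that this number of variables cannot be small.

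Let $\norm\cdot$ be the $\ell_1$-norm. We use the following three classical inequalities. In the first
two, $p:\reals\to\reals^N$ is a polynomial of degree at most $d$.
\begin{description}
\item[Markov] If $\norm p\leq\Lambda$ on $[0,a]$, then $\norm{p'}\leq2d^2\Lambda/a$ on $[0,a]$.
\item[Chebyshev] If $\norm p\leq\Lambda$ on $[-1,1]$, then
  $\norm{p(3)}\leq(3+\sqrt8)^d\Lambda\leq6^d\Lambda$.
\item[Khintchine] If $B_1,\dots,B_r$ are disjoint finite sets, $a_\tau\in\reals$ for
  $\tau\in B_1\times\dots\times B_r$, and the $\eps_j$ are independent uniform signs, then
  $\left(\sum_\tau a_\tau^2\right)^{1/2}\leq
  2^{r/2}\,\Exp\left\lvert\sum_\tau a_\tau\eps_{\tau_1}\dotsm\eps_{\tau_r}\right\rvert$.
\end{description}
The first two follow from the scalar case~\cite{Rivlin} by taking inner products with sign vectors.
The third follows from the case $r=1$~\cite{Szarek} by induction and Minkowski's inequality.

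Let $B_1,\dots,B_L\subseteq V_2$ be disjoint sets of size $M$, let $B$ be their union, and let
$\Omega=B_1\times\dots\times B_L$. The symbols $\Exp_\sigma$ and $\Exp_\tau$ refer to the uniform
distribution on $\Omega$. For a multilinear polynomial $p$, we denote the coefficient of
$\prod_{j\in T}x_j$ by $\widehat p(T)$.

\begin{lemma}\label{lem:coefficients}
  Let $p:\reals^B\to\reals^N$ be multilinear of degree at most $d$, with $\norm p\leq\Lambda$ on
  $[0,1]^B$. Then, for every non-empty $R\subseteq[L]$,
  \[\Exp_\tau\norm{\widehat p(\tau(R))}\leq\bigl(6d^2/\sqrt M\bigr)^{\abs R}\Lambda.\]
\end{lemma}
\begin{proof}
  We may assume $R=[r]$. For sets $A_i\subseteq B_i$, consider $p(t_1\vect1_{A_1}+\dots+t_r\vect1_{A_r})$
  for $\vect t\in[0,1]^r$. Its derivative $\partial_{t_1}\dotsm\partial_{t_r}$ at the origin is the sum
  of $\widehat p(\{\tau_1,\dots,\tau_r\})$ over $A_1\times\dots\times A_r$. By $r$ applications of
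  Markov's inequality, this has norm at most $(2d^2)^r\Lambda$. A sign vector on $B_i$ is a difference
  of two incidence vectors, so for all signs $\eps_j$,
  \[\Bigl\lVert\sum_{\tau\in B_1\times\dots\times B_r}\widehat p(\{\tau_1,\dots,\tau_r\})\,
    \eps_{\tau_1}\dotsm\eps_{\tau_r}\Bigr\rVert\leq(4d^2)^r\Lambda.\]
  Apply the Cauchy--Schwarz and Khintchine inequalities in each of the $N$ coordinates, and add up.
  This gives $\Exp_\tau\norm{\widehat p(\tau(R))}\leq M^{-r/2}2^{r/2}(4d^2)^r\Lambda$, and
  $4\sqrt2<6$.
\end{proof}

The next lemma provides, for each $k$, a small set of positions outside of which a change in one
position has little effect.

\begin{lemma}\label{lem:junta}
  Let $K>1$ and $0<\delta<1$, and let $\lambda_1,\dots,\lambda_N:\Omega\to[0,1]$ each have maximum $1$.
  There are sets $J_k(\sigma)\subseteq[L]$ of size at most $\log(N/\delta)/\log K$, for $k\in[N]$ and
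  $\sigma\in\Omega$, with the following property. If $p_1,\dots,p_N$ are multilinear of degree at most
  $d$, and
  \[\sum_k\lambda_k(\sigma)\abs{p_k(\vect x)}\leq\Lambda
    \qquad\text{for all }\sigma\in\Omega,\ \vect x\in[0,1]^B,\]
  then for all $U\subseteq[L]$ and $i\in U$,
  \[\Exp_\sigma\sum_{k\,:\,i\notin J_k(\sigma)}\lambda_k(\sigma)
    \bigl\lvert p_k(\sigma(U))-p_k(\sigma(U\setminus\{i\}))\bigr\rvert\leq(2\delta+4\eta)\Lambda,\]
  where $\eta=\bigl(1+6Kd^2/\sqrt M\bigr)^L-1$.
\end{lemma}
\begin{proof}
  For each $k$ put $\nu_k(Y)=M^{-L}\sum_{\sigma\in Y}\lambda_k(\sigma)$. We partition $\Omega$
  greedily, as in~\cite{GLMWZ,KMR}. Start with $\Omega'=\Omega$. While $\nu_k(\Omega')>\delta/N$, choose
  a maximal $J\subseteq[L]$ such that, for some $\tau\in\Omega$, the set
  $Y=\{\sigma\in\Omega'\,:\,\sigma(J)=\tau(J)\}$ satisfies
  \[\nu_k(Y)\geq(K/M)^{\abs J}\nu_k(\Omega').\]
  This is possible because $J=\emptyset$ qualifies. Call $(Y,J)$ a \emph{part} for $k$, set
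  $J_k(\sigma)=J$ for $\sigma\in Y$, and remove $Y$ from $\Omega'$. Since $\nu_k(Y)\leq M^{-\abs J}$, we
  have $K^{\abs J}\leq N/\delta$. By maximality, for all non-empty $R\subseteq[L]\setminus J$ and all
  $\tau\in\Omega$,
  \begin{equation}\label{eq:dense}
    \nu_k(\{\sigma\in Y\,:\,\sigma(R)=\tau(R)\})\leq(K/M)^{\abs R}\nu_k(Y).
  \end{equation}
  For the sequences left over at the end, set $J_k(\sigma)=\emptyset$. As $\max\lambda_k=1$, we have
  $\abs{p_k}\leq\Lambda$ on the cube. So the leftover sequences contribute at most
  $N\cdot(\delta/N)\cdot2\Lambda=2\delta\Lambda$ to the expectation in the lemma.

  For $A,A'\in\{U,U\setminus\{i\}\}$, put
  \[\Theta(A,A')=\sum_k\ \sum_{(Y,J)\,:\,i\notin J}\nu_k(Y)\,
    \Exp\bigl\lvert p_k(\sigma(A)\cup\sigma'(A'))-p_k(\sigma(A))\bigr\rvert.\]
  Here the inner sum is over the parts for $k$, and $\sigma,\sigma'$ are drawn independently from $Y$
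  with probabilities proportional to $\lambda_k$. Let $p^W$ be obtained from $p$ by substituting
  $x_j=1$ for all $j\in W$. The sequences $\sigma$ and $\sigma'$ agree on $J$, and $A\cap J=A'\cap J$.
  Therefore
  \[p_k(\sigma(A)\cup\sigma'(A'))-p_k(\sigma(A))
    =\sum_{\emptyset\neq R\subseteq A'\setminus J}\widehat{p_k^{\sigma(A)}}(\sigma'(R)).\]
  Using~\eqref{eq:dense} for $\sigma'$, we obtain
  \[\Theta(A,A')\leq\sum_{\emptyset\neq R\subseteq[L]}K^{\abs R}\,\Exp_\sigma\Exp_\tau
    \sum_k\lambda_k(\sigma)\Bigl\lvert\widehat{p_k^{\sigma(A)}}(\tau(R))\Bigr\rvert\leq\eta\Lambda.\]
  The last step is Lemma~\ref{lem:coefficients}, applied for each fixed $\sigma$ to the vector
  $\bigl(\lambda_k(\sigma)p_k^{\sigma(A)}\bigr)_k$. Finally, use the triangle inequality along the five
  sets
  \[\sigma(U),\quad\sigma(U)\cup\sigma'(U),\quad\sigma'(U),\quad
    \sigma'(U)\cup\sigma(U\setminus\{i\}),\quad\sigma(U\setminus\{i\}).\]
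  The roles of $\sigma$ and $\sigma'$ can be exchanged, so each of the four steps contributes one of
  the quantities $\Theta(A,A')$. Hence the parts contribute at most $4\eta\Lambda$.
\end{proof}

Our last lemma says that bounded polynomials of small degree cannot identify a member of the chain
$C_1\supset\dots\supset C_L$. It is a counterpart for polynomials of the $\Omega(\log L)$ bound for
quantum search in an ordered list~\cite{Ambainis,HNS}. The degree bounds in~\cite{BdW,BV} concern a
decision version of this problem, and are of smaller order than $\log L$.

\begin{lemma}\label{lem:search}
  Let $L=2^h$, and let $F:\reals^L\to\reals^L$ be multilinear of degree at most $d$, with
  $\norm F\leq\Lambda$ on $[0,1]^L$. Then $\sum_{i=1}^L\abs{F_i(C_i)}\leq15^d\sqrt L\,\Lambda$.
\end{lemma}
\begin{proof}
  Replace every index $i$ by $L-i$, for the variables and for the components of $F$. We then have to
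  bound $\sum_{r=0}^{L-1}\abs{F_r(\{0,\dots,r-1\})}$. Write indices as strings of $h$ bits, the most
  significant first, and let $\beta(r)\subseteq[h]$ be the set of positions where $r$ has a $1$. For
  $l\in\beta(r)$, let $I_l(r)$ consist of the indices which agree with $r$ in the first $l-1$ bits and
  have a $0$ in position $l$. These sets partition $\{0,\dots,r-1\}$. Hence
  \[F_r(\{0,\dots,r-1\})=\sum_{R\subseteq\beta(r),\ \abs R\leq d}c(r,R),\]
  where $c(r,R)$ is the sum of $\widehat{F_r}(T)$ over the sets $T\subseteq\bigcup_{l\in R}I_l(r)$ which
  meet $I_l(r)$ for every $l\in R$.

  Fix $R$. Any two of the sets $I_l(r)$ with $l\in R\subseteq\beta(r)$ are equal or disjoint. Indeed,
  if $j\in I_l(r)$, then $l$ is the first position in $R$ where $j$ has a $0$, and $I_l(r)$ consists of
  the indices sharing their first $l$ bits with $j$. Introduce a variable $\zeta_I$ for each distinct
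  set $I$ of this form. Substitute $\zeta_I$ for all variables indexed by $I$, set the other variables
  to zero, and reduce using $\zeta_I^2=\zeta_I$. This turns $F$ into a multilinear map $H$ of degree at
  most $d$. We have $\norm H\leq\Lambda$ at binary points, and hence on the unit cube. For
  $R\subseteq\beta(r)$, the coefficient of $\prod_{l\in R}\zeta_{I_l(r)}$ in $H_r$ is $c(r,R)$.

  For a sign vector $\vect\eps$, the point $\frac12\vect1+\frac t3(\vect\eps-\frac12\vect1)$ lies in
  the unit cube for $\abs t\leq1$, and equals $\vect\eps$ for $t=3$. By Chebyshev's inequality,
  $\norm{H(\vect\eps)}\leq6^d\Lambda$. The monomials are orthonormal for uniform signs, so every
  coefficient of $H_r$ has absolute value at most $\Exp\abs{H_r(\vect\eps)}$. It follows that
  \[\sum_{r\,:\,R\subseteq\beta(r)}\abs{c(r,R)}\leq6^d\Lambda.\]
  The number of sets $R$ is $\sum_{j\leq d}\binom hj\leq(5/2)^d(1+2/5)^h\leq(5/2)^d\sqrt L$.
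\end{proof}

We now have everything we need for the main result.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
  We assume that $m$ is large, and all implied constants are absolute. Put $D=m^{1/25}$, so that
  $d\leq D$. Let $L$ be the power of two with $D/2<L\leq D$, and let $M=\lfloor m/L\rfloor\geq D^{24}/2$.
  Take the polynomials $q_k$ from Lemma~\ref{lem:farkas}, and set $x_j=0$ for $j\notin B$. After
  discarding the $q_k$ which are not used by any $\sigma\in\Omega$ and rescaling the others, we have
  $N\leq N_d(G)$ polynomials with $\max_{\sigma\in\Omega}\lambda_k(\sigma)=1$.

  \medskip\noindent\textbf{Step 1: Expansion in $s$.}
  Fix $\sigma\in\Omega$ and $\vect x\in[0,1]^B$, and let $Q(s)=(\lambda_k(\sigma)q_k(s,\vect x))_k$. For
  $s\in\{0,\dots,m\}$ we have $\norm{Q(s)}=g_\sigma(s,\vect x)\leq2m^2$. Let $\mu$ be the maximum of
  $\norm Q$ on the real interval $[0,m]$. As in~\cite{EZ,NS}, Markov's inequality gives
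  $\mu\leq2m^2+d^2\mu/m$, hence $\mu\leq4m^2$. Applying it repeatedly, we get
  \begin{equation}\label{eq:derivatives}
    \norm{Q''}\leq16d^4\qquad\text{and}\qquad\norm{Q'''}\leq32d^6/m\qquad\text{on }[0,m].
  \end{equation}
  Put $u_k=q_k(0,\cdot)$, $v_k=q_k(1,\cdot)$ and $w_k=q_k(2,\cdot)-2v_k+u_k$, and define $e_k$ by
  \begin{equation}\label{eq:expansion}
    q_k(s,\vect x)=(1-s)u_k(\vect x)+s\,v_k(\vect x)+\binom s2w_k(\vect x)+e_k(s,\vect x).
  \end{equation}
  For integers $s\geq0$, the remainder $e_k(s,\vect x)$ is a sum of $\binom s3$ third differences of
  $q_k$ within $[0,s]$, counted with multiplicity. Differences are averages of derivatives, so
  \eqref{eq:derivatives} and $g_\sigma(0,\vect x)\leq L^2$ give, for $s\in\{0,\dots,2L\}$,
  \begin{equation}\label{eq:bounds}
    \sum_k\lambda_k(\sigma)\abs{u_k}\leq L^2,\qquad
    \sum_k\lambda_k(\sigma)\abs{w_k}\leq16d^4,\qquad
    \sum_k\lambda_k(\sigma)\abs{e_k}=O(D^{-16}).
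  \end{equation}

  \medskip\noindent\textbf{Step 2: Choice of $\sigma$.}
  Use Lemma~\ref{lem:junta} with $K=D$, $\delta=1/m$ and $\Lambda=16D^4$. The sets $J_k(\sigma)$ have
  size at most
  \[\kappa=25\left(1+\frac{\log N}{\log m}\right).\]
  We have $6Kd^2/\sqrt M=O(D^{-9})$, hence $\eta=O(D^{-8})$ and $(2\delta+4\eta)\Lambda=O(D^{-4})$. Apply
  the lemma to both families $(u_k)$ and $(w_k)$, for every $i\in[L]$, with $U=[L]$ and with
  $U=C_{i-1}$. The sum of these $4L$ expectations is $O(D^{-3})$, so there is one $\sigma$ for which all
  $4L$ quantities are $O(D^{-3})$.

  Fix this $\sigma$, write $J_k=J_k(\sigma)$, and absorb the factor $\lambda_k(\sigma)$ into $q_k$,
  $u_k$, $v_k$, $w_k$ and $e_k$. We set all variables other than $x_{\sigma_1},\dots,x_{\sigma_L}$ to
  zero, and write $U$ for $\sigma(U)$. Then $\sum_kq_k=g_\sigma$, and second differences in $s$ give
  $\sum_kw_k=1$. For $i\in[L]$ and $U\in\{[L],C_{i-1}\}$,
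  \begin{equation}\label{eq:stable}
    \sum_{k\,:\,i\notin J_k}\Bigl(\abs{u_k(U)-u_k(U\setminus\{i\})}
    +\abs{w_k(U)-w_k(U\setminus\{i\})}\Bigr)=O(D^{-3}).
  \end{equation}

  \medskip\noindent\textbf{Step 3: The first bound.}
  Let $U=[L]$. By~\eqref{eq:chain}, $g_\sigma(s,U)=\binom s2$. Hence $u_k(U)=v_k(U)=0$ and
  $w_k(U)=q_k(2,U)\geq0$ for all $k$. The numbers $\theta_i=\sum_{k:\,i\in J_k}w_k(U)$ therefore satisfy
  $\sum_i\theta_i\leq\kappa$. We evaluate $g_\sigma$ at $s=2i$ and $U\setminus\{i\}$, and drop the
  non-negative terms $q_k$ with $i\in J_k$. Using~\eqref{eq:expansion}, \eqref{eq:bounds},
  \eqref{eq:stable} and $v_k\geq0$, we obtain
  \[\binom{2i}2-i=g_\sigma(2i,U\setminus\{i\})\geq\sum_{k\,:\,i\notin J_k}q_k(2i,U\setminus\{i\})
    \geq\binom{2i}2(1-\theta_i)-O(D^{-1}).\]
  For large $m$ the error is at most $1/2$, so $\theta_i\geq(i-\frac12)/\binom{2i}2=1/(2i)$. Summing
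  over $i$,
  \begin{equation}\label{eq:first}
    \kappa\geq\tfrac12\ln L=\Omega(\log m).
  \end{equation}

  \medskip\noindent\textbf{Step 4: The second bound.}
  For $0\leq r\leq L$ put $b_k(r)=\binom{r+1}2w_k(C_r)-u_k(C_r)$. By~\eqref{eq:chain},
  $q_k(r,C_r)=q_k(r+1,C_r)=0$, and~\eqref{eq:expansion} gives
  \[0=r\,q_k(r+1,C_r)-(r+1)q_k(r,C_r)=b_k(r)+r\,e_k(r+1,C_r)-(r+1)e_k(r,C_r).\]
  Thus $\sum_k\abs{b_k(r)}=O(D^{-15})$. For $i\in[L]$ we have $C_i=C_{i-1}\setminus\{i\}$ and
  \[i\,w_k(C_i)=b_k(i)-b_k(i-1)+\bigl(u_k(C_i)-u_k(C_{i-1})\bigr)
    -\binom i2\bigl(w_k(C_i)-w_k(C_{i-1})\bigr).\]
  By~\eqref{eq:stable}, $\sum_{k:\,i\notin J_k}\abs{w_k(C_i)}=O(D^{-2})$. As $\sum_kw_k=1$, the
  polynomials $F_i=\sum_{k:\,i\in J_k}w_k$ satisfy $F_i(C_i)\geq1/2$. On the other hand,
  $\sum_i\abs{F_i}\leq\kappa\sum_k\abs{w_k}\leq16d^4\kappa$ on $[0,1]^L$. Lemma~\ref{lem:search} now
  yields
  \begin{equation}\label{eq:second}
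    \kappa\geq\frac{\sqrt L}{32\,d^4\,15^d}=\Omega\left(\frac{m^{1/50}}{16^d}\right).
  \end{equation}

  By~\eqref{eq:first}, $\kappa\geq50$ for large $m$, and then
  $\log N=(\kappa/25-1)\log m\geq(\kappa/50)\log m$. The theorem follows from~\eqref{eq:first}
  and~\eqref{eq:second}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have shown that the formulation of Harris and Kalinowski for complete split graphs has optimal size,
up to a factor $O(n^2)$, among relaxations of the Boolean quadric polytope. For $n_1=n_2=m$, the degree
needed for quasipolynomial size is $\Theta(\log m)$, and polynomial size is impossible in degree at
most $m^{1/25}$. The lower bounds pass to every graph containing $G$ as an induced subgraph, because
setting $y_T=0$ for all $T\not\subseteq V$ turns a formulation for the larger graph into one for $G$.

Our results place the smallest degree of a polynomial-size formulation between $m^{1/25}$ and $m+1$.
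Step~1 of the last proof needs $d=O(\sqrt m)$, so going beyond this order would require a different
argument.

\begin{problem}
  Let $n_1=n_2=m$. Is there an $\eps>0$ such that $N_d(G)$ is polynomial in $m$ for
  $d=\lceil m^{1-\eps}\rceil$?
\end{problem}

For fixed $d\geq3$ there is a gap between our lower bound $2^{m^{\Omega(1)}}$ and the upper bound from
Theorem~\ref{thm:HK}.

\begin{problem}
  Let $n_1=n_2=m$. Is it true that $N_d(G)=2^{\Omega(m)}$ for every fixed $d\geq3$?
\end{problem}

\end{document}
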